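# Sign-flip multiple testing in generalized linear models with proportionally many nuisance covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-flip score tests allow many generalized linear models to be tested together without modelling variances or correlations, but they were derived for a fixed number of covariates. This paper treats $n$ independent, identically distributed units and $k\le cn$ covariates, where $c>0$ is a small constant. The link is the identity, the log or the logit. The covariates are sub-Gaussian and well conditioned, with an otherwise unknown distribution. The coefficient vectors have bounded norm and need not be sparse. Under moment and nondegeneracy conditions on the responses, we construct a root-$n$ consistent estimator of the target coefficient. We also construct a sign-flip max-$T$ procedure with asymptotic strong control of the familywise error rate for polynomially many, arbitrarily dependent responses. Only the means have to be correctly specified. The order of $k$ is optimal: in logistic regression, alternatives at distance $n^{-1/2}$ cannot be detected uniformly when $k/n\to\infty$.

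## 1 Introduction

Studies of gene expression and brain images relate each of many responses to one target covariate, adjusting for a common list of confounders. For this problem De Santis et al. (2024) combined the sign-flip score test (Hemerik et al., 2020; De Santis et al., 2022) with the max-$T$ method of Westfall and Young (1993). Their procedure needs a correct generalized linear model (GLM) for each mean, but no model for the variances or the dependence. Its justification keeps the number $k$ of covariates and the number $m$ of responses fixed as the sample size $n$ grows.

In a small study, however, $k/n$ is often not negligible, and this raises three difficulties. First, estimating the nuisance coefficients of a nonlinear model can bias the inference by about $k/\sqrt n$ standard errors. Second, this bias depends on the distribution of the covariates and on the true variances, neither of which is known. Third, even an unbiased statistic need not be close to a sum of independent contributions, so it is unclear what should be flipped.

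Earlier work addresses the bias in two ways. Methods for general covariates require $k$ to be of smaller order than $n$. Plug-in inference needs $k^2/n\to0$ in general (Portnoy, 1988), and the jackknife works when $k^{3/2}/n\to0$ up to logarithms (Lin et al., 2024). Bonhomme et al. (2024) remove the bias to any fixed order in likelihood models. In the proportional regime, Sur and Candès (2019), Sawaya et al. (2023) and Chen et al. (2024) obtain corrections that rest on Gaussian covariates, or on conditions under which the covariates behave like Gaussian ones. The Gaussian theory can fail for other covariate distributions (Zhao and Candès, 2022). For linear models, variance-robust inference with proportionally many general covariates is available (Cattaneo et al., 2018). We know of no such result for logistic or log-linear regression, even with one response.

In this work we resolve the three difficulties for $k\le cn$, with i.i.d. units, sub-Gaussian covariates and the regularity conditions of Assumptions 1–4. Theorem 4 gives an estimator with bias at most $n^{-2}$ and variance of order $1/n$. Theorem 7 gives asymptotic control of the familywise error rate (FWER), simultaneous confidence intervals and power, for $m$ polynomial in $n$.

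The estimator is an unbiased estimate of a polynomial that approximates the root of the population score. This strategy comes from higher-order influence functions and functional estimation (Robins et al., 2008; Kong and Valiant, 2018; Koltchinskii and Li, 2023). An analysis based on the error of the empirical score is not available here, because that error can be exponentially large in $\sqrt k$ in the relevant norm. Our main observation is that the variance of the estimator depends only on the mean and covariance of the score. The empirical error can therefore be replaced by a Gaussian one, whose norm is of order $\sqrt{k/n}$. To calibrate the test, we let each sign flip split the sample in two, as in half-sample replication (McCarthy, 1969).

Section 2 treats one response and Section 3 develops the multiple testing procedure. Section 4 shows that the order of $k$ cannot be improved, and Section 5 concludes.

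## 2 One dependent variable

Let $(Y_i,u_i)$, $1\le i\le n$, be independent copies of $(Y,u)$, whose distribution may change with $n$. The vector $u=(X,Z')'\in\mathbb R^k$ contains the target covariate $X$ and the nuisance covariates $Z$. The coefficient vector is $\theta=(\beta,\gamma')'$ and the inverse link is $\mu$.

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_q$ for the $L^q$ norm. A prime denotes transposition without conjugation. Fix $B\ge2$. The positive constants $c$ and $C$ depend only on $B$ and may change between occurrences.

We use an estimating function $\psi(y,\eta)=\omega(\eta)\{\mu(\eta)-y\}$ with a real weight $\omega$. Its $d$-th derivative in $\eta$ is $\psi^{(d)}$.

**Assumption 1.** The functions $\omega$ and $\omega\mu$ extend to entire functions whose $d$-th derivatives at zero are at most $B^{d+1}$ in absolute value, for all $d\ge0$. Moreover, $\psi^{(1)}(y,\eta)\ge B^{-1}e^{-B|\eta|}$ for all real $\eta$ and all $y$ in the range of the response.

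This holds in the following cases.

| Link | Range of $y$ | $\psi(y,\eta)$ |
|---|---|---|
| identity | $\mathbb R$ | $\eta-y$ |
| log | $[0,\infty)$ | $e^\eta-y$ |
| logit | $[0,1]$ | $(1-y)e^{\eta/2}-ye^{-\eta/2}$ |

The first two are the usual scores, up to sign. The third has $\omega(\eta)=2\cosh(\eta/2)$ and comes from the exponential loss (Friedman et al., 2000).

**Assumption 2.** For every real unit vector $v$ and every $q\ge1$, $\|v'u\|_q\le B\sqrt q$ and $E(v'u)^2\ge1/B$.

**Assumption 3.** $E(Y\mid u)=\mu(u'\theta)$ with $|\theta|\le B$. Further, $\|Y\|_4\le B$, and $E\{(v'u)^2\psi(Y,u'\theta)^2\}\ge1/B$ for every real unit vector $v$.

The covariates may be discrete, skewed or dependent, and may include an intercept. No form is imposed on $\mathrm{Var}(Y\mid u)$. Assumption 1 implies
$$|\psi^{(d)}(y,\zeta)|\le(1+|y|)B^{d+1}e^{B|\zeta|},\qquad\zeta\in\mathbb C,\tag{1}$$
and the same bound holds for every Taylor polynomial of $\psi(y,\cdot)$ at zero. By Assumption 2, each moment of $e^{B|u'\vartheta|}$ is bounded uniformly over complex $\vartheta$ with $|\vartheta|\le B+2$.

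We now define the estimator. It uses a number $\tau\in(0,1/2]$ and an integer $N=\lceil C_0\log n\rceil$, where $\tau$ and $C_0$ are fixed in Lemma 2. Put
$$\varphi(z)=-\tau\log\{1-(1-e^{-1/\tau})z\},$$
and let $a_p$ be the sum of the coefficients of $z^0,\dots,z^N$ in $\varphi(z)^p$.

A *subsample* $H$ consists of disjoint groups $H_1,\dots,H_N$ of $s$ units each, with $n_0=Ns\ge n/3$. Let $\Pi(S)$ be the set of partitions of a set $S$; the empty set has one partition, with no blocks. Starting from $v_\emptyset=0$, define for $S\subseteq\{1,\dots,N\}$
$$v_S=\sum_{b\in S}\Big\{v_{S\setminus b}-\frac1s\sum_{i\in H_b}u_i\sum_{\pi\in\Pi(S\setminus b)}\psi^{(|\pi|)}(Y_i,0)\prod_{A\in\pi}u_i'v_A\Big\}.\tag{2}$$
The estimator combines the first coordinates of these vectors:
$$\hat\beta(H)=\sum_{S\ne\emptyset}a_{|S|}\frac{(N-|S|)!}{N!}\,(v_S)_1.\tag{3}$$
The sums over partitions can be tabulated by their number of blocks, splitting off one block at a time. This takes $O(nkN3^N)$ arithmetic operations, which is polynomial in $n$. The groups play the role of the colours in colour coding (Alon et al., 1995).

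To analyse (3), let $\mathcal B$ be the Banach space of bounded holomorphic maps from $\{\vartheta\in\mathbb C^k:|\vartheta|<B+2\}$ to $\mathbb C^k$, with norm $\|h\|=\sup_\vartheta|h(\vartheta)|$. Let $\iota$ be the identity map, and put
$$f_i(\vartheta)=u_i\psi(Y_i,u_i'\vartheta),\qquad f=Ef_i,\qquad\varepsilon_i=f_i-f.$$
Then $f(\theta)=0$. Applying (1) and Hölder's inequality to $y'f(\vartheta)$, $|y|=1$, gives $\|f\|\le C$.

**Lemma 1.** *There is $\rho>0$, depending only on $B$, with the following property. On the open $\rho$-neighbourhood $\mathcal U\subset\mathcal B$ of the segment from $\iota$ to $f$, there is a holomorphic map $\Theta:\mathcal U\to\mathbb C^k$ such that $\Theta(\iota)=0$, $\Theta(f)=\theta$ and*
$$h(\Theta(h))=0,\qquad|\Theta(h)|\le B+1,\qquad|h^{(1)}(\Theta(h))^{-1}|\le C.$$

*Proof.* On $\mathbb R^k$ the Jacobian $f^{(1)}$ is symmetric and positive definite. For real $|\vartheta|\le B$ and a real unit vector $v$, the Cauchy–Schwarz inequality gives
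$$v'f^{(1)}(\vartheta)v\ge\frac{\{E(v'u)^2\}^2}{B\,E\{(v'u)^2e^{B|u'\vartheta|}\}}\ge c.$$
Put $h_t=(1-t)\iota+tf$. For $0\le t<1$ this is the gradient of a strongly convex function, so it has a unique real zero $\theta_t$. Monotonicity gives $f(\theta_t)'(\theta_t-\theta)\ge0$. Hence $\theta_t'(\theta_t-\theta)\le0$ and $|\theta_t|\le B$. Set $\theta_1=\theta$. For all $t\in[0,1]$, the matrix $J_t=h_t^{(1)}(\theta_t)$ satisfies $|J_t^{-1}|\le C$.

Let $\|h-h_t\|<\rho$ and $r\le1$. By Cauchy's estimates, $\vartheta\mapsto\vartheta-J_t^{-1}h(\vartheta)$ has derivative of norm at most $C(r+\rho)$ on the complex ball of radius $r$ about $\theta_t$. It moves $\theta_t$ by at most $C\rho$. Choose first $r$ and then $\rho$ small, so that it is a $1/2$-contraction of this ball. Then $h$ has exactly one zero in the ball. This zero lies within $C\rho$ of $\theta_t$, and the inverse Jacobian there has norm at most $2|J_t^{-1}|$. It is holomorphic in $h$, as a uniform limit of holomorphic iterates.

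If also $\|h-h_{\tilde t}\|<\rho$, strong monotonicity on the real ball of radius $B$ gives $|\theta_t-\theta_{\tilde t}|\le C\rho$. For small $\rho$ the two zeros therefore coincide, so $\Theta$ is well defined. ∎

We need a formula for the derivatives of $\Theta$. For $h\in\mathcal U$ and directions $e_b\in\mathcal B$, write $\vartheta=\Theta(h)$ and $v_S=D^{|S|}\Theta(h)[e_b:b\in S]$ for nonempty $S$. Differentiating the root equation once in each direction gives
$$-h^{(1)}(\vartheta)v_S=\sum_{b\in S}\sum_{\pi\in\Pi(S\setminus b)}e_b^{(|\pi|)}(\vartheta)[v_A:A\in\pi]+\sum_{\substack{\pi\in\Pi(S)\\|\pi|\ge2}}h^{(|\pi|)}(\vartheta)[v_A:A\in\pi].\tag{4}$$
Let $\bar f_b$ be the average of the $f_i$ over $H_b$. For $h=\iota$ and $e_b=\bar f_b-\iota$, formula (4) is exactly (2). Hence $\hat\beta(H)$ is a symmetric function of $\bar f_1,\dots,\bar f_N$ that is affine in each argument. When all arguments equal $h$, its value is the polynomial
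$$Q(h)=\sum_{p=1}^N\frac{a_p}{p!}D^p\Theta_1(\iota)[(h-\iota)^p].$$
Here $\Theta_1$ is the first coordinate of $\Theta$, and a power inside brackets denotes a repeated argument. By (4), $Q(h)$ depends only on the Taylor coefficients of $h$ at zero of degree less than $N$, and is real when these are real.

The next lemma uses a classical method of analytic continuation, in the form found in Barvinok (2016).

**Lemma 2.** *There are $\tau$ and $C_0$, depending only on $B$, such that $|Q(h)-\Theta_1(h)|\le n^{-2}$ whenever $\|h-f\|<\rho/4$. For such $h$,*
$$Q(h)=\int\Theta_1\{\iota+\varphi(z)(h-\iota)\}\,d\nu(z),\tag{5}$$
*where $\nu$ is a complex measure of total variation at most $C$ that does not depend on $h$. On its support, $|\varphi|\le2$ and the argument of $\Theta_1$ lies in $\mathcal U$.*

*Proof.* We have $\varphi(0)=0$ and $\varphi(1)=1$. Let $R=(1-e^{-1-1/\tau})/(1-e^{-1/\tau})>1$. For $|z|\le R$,
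$$-\tau\log2\le\operatorname{Re}\varphi(z)\le1+\tau,\qquad|\operatorname{Im}\varphi(z)|\le\pi\tau/2,$$
so $\varphi(z)$ is within $2\tau$ of $[0,1]$. Choose $\tau$, using the bound $\|f-\iota\|\le C$, so that $2\tau\|f-\iota\|\le\rho/2$. Then $\iota+\varphi(z)(h-\iota)\in\mathcal U$ for $|z|\le R$.

The integrand in (5) is thus holomorphic and bounded by $B+1$ on this disc. At $z=1$ it equals $\Theta_1(h)$, while its Taylor polynomial of degree $N$ equals $Q(h)$. The difference is at most $CR^{-N}$, which is at most $n^{-2}$ for large $C_0$. Cauchy's formula gives (5), with $\nu$ equal to $\sum_{j=0}^Nz^{-j}$ times the uniform distribution on $|z|=R$. ∎

Let $G_1,\dots,G_n$ be independent centred Gaussian polynomial maps of degree less than $N$, independent of the data. Their real coefficients have the same covariance as the corresponding Taylor coefficients of $\varepsilon_i$ at zero. Write $G_i=\Lambda x_i$, where $\Lambda$ is linear and $x_i$ is a finite-dimensional standard Gaussian vector.

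**Lemma 3.** *We have $\|\Lambda x\|\le C|x|$ for all $x$, and $(E\|G_i\|^q)^{1/q}\le C\sqrt{k+q}$ for all $q\ge1$.*

*Proof.* The norm $\|G_i\|$ is the supremum of $\operatorname{Re}y'G_i(\vartheta)$ over complex $|y|\le1$ and $|\vartheta|<B+2$. This Gaussian process has the covariance of $\operatorname{Re}\{(y'u)\psi^\circ(Y,u'\vartheta)\}$, where $\psi^\circ$ is the Taylor polynomial of $\psi$ of degree $N-1$.

By (1) and Hölder's inequality, its standard deviations are at most $C$, which is the first claim. In the same way, its increments have $L^2$ norm at most $C$ times the Euclidean distance between the indices. The index set lies in a ball of radius $C$ in $\mathbb R^{4k}$. The Sudakov–Fernique comparison with a linear process gives $E\|G_i\|\le C\sqrt k$. Gaussian concentration and the first claim give the higher moments. ∎

Put $J=f^{(1)}(\theta)$ and $\delta=(k+\log^2n)/n$. Let $\sigma^2$ be the first diagonal entry of the sandwich matrix $J^{-1}E\{\psi(Y,u'\theta)^2uu'\}J^{-1}$. The assumptions give $c\le\sigma^2\le C$.

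**Theorem 4.** *Under Assumptions 1–3, there are $c,C,n_*$, depending only on $B$, such that for $n\ge n_*$, $k\le cn$ and every subsample $H$,*
$$|E\hat\beta(H)-\beta|\le n^{-2},\qquad|n_0\operatorname{Var}\hat\beta(H)-\sigma^2|\le C\delta.$$

*Proof.* The groups are independent, so $E\hat\beta(H)=Q(f)$. Lemma 2 gives the first claim.

Expand $Q(f+e)=Q(f)+\sum_{p=1}^NA_p[e^p]$, with $A_p$ symmetric and multilinear. Since $|Q|\le C$ on the ball of radius $\rho/4$ about $f$, Cauchy's estimate on a polydisc gives
$$|A_p[e_1,\dots,e_p]|\le C\frac{(8p/\rho)^p}{p!}\prod_j\|e_j\|\le C^p\prod_j\|e_j\|.\tag{6}$$
A symmetric multi-affine function is determined by its values on the diagonal. Therefore, with $\bar\varepsilon_b=\bar f_b-f$,
$$W:=\sqrt{n_0}\{\hat\beta(H)-Q(f)\}=\sum_{p=1}^NW_p,\qquad W_p=\sqrt{n_0}\binom Np^{-1}\sum_{|S|=p}A_p[\bar\varepsilon_b:b\in S].\tag{7}$$
The $W_p$ are uncorrelated. Each is multilinear in finitely many Taylor coefficients of independent centred maps. Its variance is therefore unchanged when every $\varepsilon_i$ is replaced by $G_i$.

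Let $\xi_1,\dots,\xi_N$ be independent complex variables of modulus 2, whose argument $t$ has density $(1+\cos t)/(2\pi)$. Then $E\xi_b=1$ and $E\xi_b^j=0$ for $j\ge2$. (Complex noise is used to cancel powers in a similar way by Stefanski, 1989.) Averaging over $\xi$ deletes every term with a repeated group, so
$$W_p=\sqrt{n_0}\,\kappa_pE_\xi A_p[e_\xi^p],\qquad e_\xi=\frac1{n_0}\sum_b\xi_b\sum_{i\in H_b}\varepsilon_i,\qquad\kappa_p=\frac{N^p(N-p)!}{N!}\le3^p.\tag{8}$$
This is an algebraic identity, valid whatever maps are substituted for the $\varepsilon_i$.

Suppose each $\varepsilon_i$ is replaced by $G_i$ or by zero. For fixed $\xi$, split $e_\xi$ according to the real and imaginary parts of the $\xi_b$. Each part is distributed as $G_1$ times a scalar of modulus at most $2/\sqrt{n_0}$. Lemma 3 gives
$$(E\|e_\xi\|^{pq})^{1/q}\le(C\delta)^{p/2}\qquad\text{if }pq\le\log^2n.\tag{9}$$

Now replace every $\varepsilon_i$ by $G_i$, and regard $W_p$ as a function of $x=(x_1,\dots,x_n)$. By Lemma 3, the derivative of $e_\xi$ in any unit direction has norm at most $C/\sqrt n$. Hence (6), (8) and (9) give, for $r\in\{1,2\}$, $p\ge r$ and $Nq\le\log^2n$,
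$$\big\|\,|\nabla^rW_p|\,\big\|_q\le Cn^{(1-r)/2}(C\delta)^{(p-r)/2}.\tag{10}$$
The Gaussian Poincaré inequality yields
$$\operatorname{Var}W_p\le C(C\delta)^{p-1}.\tag{11}$$
For small $c$ and large $n_*$, the terms with $p\ge2$ sum to at most $C\delta$.

Finally, $\operatorname{Var}W_1=\operatorname{Var}A_1[\varepsilon_1]$. By Lemma 2 and Cauchy's estimate, $A_1$ differs from $D\Theta_1(f):e\mapsto-(J^{-1}e(\theta))_1$ by a linear functional $\ell$ of norm at most $Cn^{-2}$. For every scalar $V$ with $\|V\|_2\le1$, the bound (1) gives $\|E(V\varepsilon_1)\|\le C$. By duality, $\|\ell(\varepsilon_1)\|_2\le Cn^{-2}$. Thus $\operatorname{Var}W_1=\sigma^2+O(n^{-2})$. ∎

## 3 Multiple dependent variables

Now let $(Y_i^1,\dots,Y_i^m,u_i)$, $1\le i\le n$, be i.i.d., with no restriction on the dependence between responses. We test the hypotheses $\beta^l=0$, $1\le l\le m$. A superscript $l$ marks the quantities of Section 2 for response $l$. The maps $G_i^1,\dots,G_i^m$ are taken jointly Gaussian, with the joint covariance of the corresponding Taylor coefficients.

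**Assumption 4.** Every response satisfies Assumptions 1–3 with the same $B$. There are constants $A$ and $B_q$, not depending on $n$, such that $m\le n^A$ and $\|Y^l\|_q\le B_q$ for all $l$ and $q$.

After discarding fewer than $2N$ units, we may assume $n=2Ns$. Divide the units into $N$ strata of size $2s$. Fix a number of flips $w$. Draw $g_1,\dots,g_w$, independently of each other and of the data, uniformly from the vectors in $\{-1,1\}^n$ that sum to zero in each stratum. The two signs of $g_j$ define subsamples $H_j^+$ and $H_j^-$, each with one group per stratum.

Define the $w$-by-$m$ matrix $\mathbf M^n$ by
$$\mathbf M^n_{1,l}=\frac{\sqrt n}2\{\hat\beta^l(H_1^+)+\hat\beta^l(H_1^-)\},\qquad\mathbf M^n_{j,l}=\frac{\sqrt n}2\{\hat\beta^l(H_j^+)-\hat\beta^l(H_j^-)\},\quad j\ge2.$$
If $\hat\beta^l$ were an average of score contributions, these would be the observed and sign-flipped scores of De Santis et al. (2024), with balanced flips. Recomputing the estimator on each half also reproduces the variance of the terms $W_p$, $p\ge2$, which need not vanish when $k$ is proportional to $n$.

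We first bound the influence of individual units. For a nonempty set $I$ of units, let $\partial_IW$ be the sum of those terms of the multi-affine function (7) that contain every $\varepsilon_i$, $i\in I$. A *hybrid* is a deterministic choice, for each unit $i$, of one of $\varepsilon_i$, $G_i$ and $0$ as the input to $W$. Constants $C_q$ may depend on $q$ and on the constants in the assumptions.

**Lemma 5.** *Let Assumption 4 hold and $k\le cn$, with $c$ small enough. For each fixed even $q\ge4$ and all large $n$, every response, subsample and hybrid satisfies*
$$\|\partial_IW\|_q\le2(C_qN^8n^{-1/2})^{|I|}\qquad\text{for all }I\ne\emptyset.$$

The proof is in Appendix A. The next lemma is the counterpart of Lemma 3 of De Santis et al. (2024). Its proof combines Lindeberg replacement for multilinear polynomials (Mossel et al., 2010) with the second-order Poincaré argument of Chatterjee (2009). Let $\widetilde{\mathbf M}^n$ be $\mathbf M^n$ with $\sqrt n\beta^l$ subtracted from entry $(1,l)$ for each $l$.

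**Lemma 6.** *Let Assumption 4 hold and $k\le cn$, with $c$ small enough. Let $\Gamma$ be a $w$-by-$m$ matrix with independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ is the covariance matrix of $(W^1,\dots,W^m)$ on one half-sample. Then*
$$\sup_{\mathcal R}|P(\widetilde{\mathbf M}^n\in\mathcal R)-P(\Gamma\in\mathcal R)|\to0,$$
*where $\mathcal R$ ranges over the rectangles in $\mathbb R^{wm}$.*

*Proof.* For two subsamples let $o_b=|H_b\cap\tilde H_b|/s$. By Hoeffding's inequality for sampling without replacement, with probability tending to one $|o_b-1/2|\le n^{-1/3}$ for all strata and all pairs of halves from different flips. Condition on such flips. Let $F=\mathbf M^n-E\mathbf M^n$, regarded as a vector of length $d=wm$. Its entries have the form $\{W^l(H_j^+)\pm W^l(H_j^-)\}/\sqrt2$. They differ from those of $\widetilde{\mathbf M}^n$ by at most $n^{-3/2}$.

*Covariance.* In (7), terms with different $S$ are uncorrelated, also across subsamples and responses. Thus
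$$\operatorname{Cov}\{W^l(H),W^{\tilde l}(\tilde H)\}=\sum_pV_p^{l\tilde l}\binom Np^{-1}\sum_{|S|=p}\prod_{b\in S}o_b,$$
where $V_p^{l\tilde l}=\operatorname{Cov}\{W_p^l(H),W_p^{\tilde l}(H)\}$. Complementary halves have $o_b=0$, so each row of $F$ has covariance $\Sigma$.

For different flips, each product is within $pn^{-1/3}$ of $2^{-p}$. The terms $2^{-p}$ cancel, because at least one of the two rows is a difference. By (11), $\sum_pp|V_p^{l\tilde l}|\le C$. The covariances of $F$ and $\Gamma$ therefore differ entrywise by $O(n^{-1/3})$.

*Smoothing.* We use two standard facts (Chernozhukov et al., 2013, 2017). Let $\mathcal R^\epsilon$ be the rectangle $\mathcal R$ enlarged by $\epsilon$ on every side.

- There is a smooth $\chi$ with $1_{\mathcal R}\le\chi\le1_{\mathcal R^\epsilon}$ whose partial derivatives of order $r\in\{2,3\}$ have absolute sum at most $C\epsilon^{-r}\log^{r-1}(2d)$. It is a cutoff function composed with a log-sum-exp maximum.
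- A Gaussian vector whose variances are bounded below gives $\mathcal R^\epsilon\setminus\mathcal R$ probability at most $C\epsilon\sqrt{\log(2d)}$. This is Nazarov's inequality.

The second fact applies to $\Gamma$ by Theorem 4, when $c$ is small. Take $\epsilon=1/\log n$. Applying these facts to enlarged and shrunken rectangles, it suffices to show that $E\chi(F)-E\chi(\Gamma)\to0$ uniformly. The two derivative sums are $O(\log^5n)$. Fix an even $q\ge4$ with $d^{3/q}\le n^{1/4}$ for large $n$.

*Replacement.* Replace $(\varepsilon_i^l)_l$ by $(G_i^l)_l$, one unit at a time, and call the result $F^G$. The vector $F$ is affine in the input of each unit, and the first two moments of that input are preserved. Taylor's theorem and Lemma 5 give
$$|E\chi(F)-E\chi(F^G)|=O\{n\log^5n\,(d^{1/q}N^8n^{-1/2})^3\}\to0.$$

*Gaussian inputs.* The entries $F_a^G$ are centred polynomials in a standard Gaussian vector $x$. With an independent copy $\tilde x$, define
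$$T_{a\tilde a}(x)=\int_0^1\nabla F_a^G(x)'\,E_{\tilde x}\nabla F_{\tilde a}^G\big(tx+\sqrt{1-t^2}\,\tilde x\big)\,dt.$$
The Gaussian covariance identity gives $E\{F_{\tilde a}^G\phi(F^G)\}=\sum_aE\{T_{a\tilde a}\partial_a\phi(F^G)\}$ for smooth Lipschitz $\phi$. In particular, $ET=\operatorname{Cov}F^G=\operatorname{Cov}F$.

Each term of $\nabla T_{a\tilde a}$ is a Hessian applied to a gradient. Summing (10) over $p$ and using Hölder's inequality gives $\|\,|\nabla T_{a\tilde a}|\,\|_q\le Cn^{-1/2}$. The $L^q$ Gaussian Poincaré inequality then gives $\|T_{a\tilde a}-ET_{a\tilde a}\|_q\le C_qn^{-1/2}$.

Take $\Gamma$ independent of $x$ and differentiate $E\chi(\sqrt tF^G+\sqrt{1-t}\,\Gamma)$ in $t$. The covariance identity yields
$$|E\chi(F^G)-E\chi(\Gamma)|\le O(\log^5n)\,E\max_{a,\tilde a}|T_{a\tilde a}-(\operatorname{Cov}\Gamma)_{a\tilde a}|.$$
The right side is $O\{\log^5n\,(d^{2/q}n^{-1/2}+n^{-1/3})\}$, which tends to zero. ∎

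We apply the max-$T$ method to $\mathbf M^n$. Let $m_j=\max_l|\mathbf M^n_{j,l}|$ and $r_\alpha=\lceil(1-\alpha)w\rceil$. The single-step method rejects hypothesis $l$ when $|\mathbf M^n_{1,l}|$ exceeds the $r_\alpha$-th smallest of $m_1,\dots,m_w$. The sequential method deletes the rejected columns and repeats until nothing more is rejected.

**Theorem 7.** *Let Assumption 4 hold, and fix $w$ and $\alpha\in[1/w,1)$. There is $c>0$, depending only on $B$, such that the following statements hold as $n\to\infty$ with $k\le cn$.*

*(a) Both methods satisfy $\limsup_n\mathrm{FWER}_n\le\lfloor\alpha w\rfloor/w\le\alpha$, whichever hypotheses are true. If all are true, $\mathrm{FWER}_n\to\lfloor\alpha w\rfloor/w$.*

*(b) Let $m^*$ be the $r_\alpha$-th smallest of $m_2,\dots,m_w$. The intervals $(\mathbf M^n_{1,l}\pm m^*)/\sqrt n$ cover all the $\beta^l$ simultaneously with probability tending to $r_\alpha/w\ge1-\alpha$.*

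*(c) For any $K_n\to\infty$, with probability tending to one both methods reject every hypothesis with $|\beta^l|\ge K_n\sqrt{\log(2m)/n}$.*

*Proof.* Let $\mathcal L$ be a nonempty set of columns, and put $\tilde m_j=\max_{l\in\mathcal L}|\widetilde{\mathbf M}^n_{j,l}|$. Let $\Phi_n$ be the distribution function of $\max_{l\in\mathcal L}|\Gamma_{1,l}|$. It is continuous and strictly increasing on $[0,\infty)$. The events $\{\Phi_n(\tilde m_j)\le t_j\text{ for all }j\}$ are rectangles. By Lemma 6, the variables $\Phi_n(\tilde m_j)$ converge jointly to independent uniform variables. Hence ties have vanishing probability, and the rank of $\tilde m_1$ is asymptotically uniform on $\{1,\dots,w\}$.

Taking all columns for $\mathcal L$ proves (b).

For (a), let $\mathcal L$ be the set of true hypotheses, which we may assume is nonempty. On these columns $\widetilde{\mathbf M}^n=\mathbf M^n$. At the first step that makes a false rejection, all of them are still present. The critical value at that step is thus at least the $r_\alpha$-th smallest $\tilde m_j$, and $\tilde m_1$ exceeds it. The probability that $\tilde m_1$ exceeds this order statistic tends to $(w-r_\alpha)/w=\lfloor\alpha w\rfloor/w$. If all hypotheses are true, that event is equivalent to a false rejection.

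For (c), note that $r_\alpha\le w-1$, so every critical value is at most $\max_{j\ge2}m_j$. By Lemma 6 and the Gaussian maximal inequality, the largest absolute entry of $\widetilde{\mathbf M}^n$ is $O_P(\sqrt{\log(2m)})$. This bounds both the critical values and $\max_l|\mathbf M^n_{1,l}-\sqrt n\beta^l|$. ∎

The distribution may change with $n$, so these conclusions are uniform over all distributions satisfying the assumptions. By Theorem 4, the variance of $\mathbf M^n_{1,l}$ is the classical sandwich variance for $\psi$, up to a factor $1+O(\delta)$.

## 4 More covariates than units

The range $k\le cn$ has the largest possible order for testing at the parametric rate. The proof is a standard mixture argument; see Cai and Guo (2017) for related bounds in linear models.

**Theorem 8.** *Suppose $k/n\to\infty$ and fix $t>0$. There are a logistic model $P_0$ with $\beta=0$ and finitely many logistic models $P_v$ with $\beta=-t/\sqrt n$ such that every test satisfies*
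$$\min_vP_v(\text{reject})\le P_0(\text{reject})+o(1).$$
*For large $n$, all these models satisfy Assumptions 1–3 with an absolute constant $B$.*

*Proof.* Let $X$ and $S=2Y-1$ be independent uniform signs, and let $\zeta\sim\mathcal N(0,I_{k-1})$ be independent of them. Under $P_0$, put $Z=\zeta$. Under $P_v$, put $Z=a(X+S)v+\zeta$, where $a^2=t/(2\sqrt n)$ and $v\in\{\pm(k-1)^{-1/2}\}^{k-1}$.

By Bayes' rule, the log odds of $Y=1$ under $P_v$ are $-2a^2X+2av'Z$. For $a\le1/4$, the coefficient vector is bounded and Assumption 2 holds with an absolute constant. Assumption 3 follows because $E\{\psi(Y,u'\theta)^2\mid u\}=1$.

Let $L_v$ be the likelihood ratio of the sample with respect to $P_0$. Then
$$E_0(L_vL_{\tilde v})=\big[E\exp\{a^2(X+S)^2v'\tilde v\}\big]^n\le\exp(2t\sqrt n\,|v'\tilde v|).$$
For independent uniform $v$ and $\tilde v$, the variable $\sqrt{k-1}\,v'\tilde v$ is sub-Gaussian with an absolute constant. Since $n/k\to0$, the average of the right side tends to one. The uniform mixture of the $P_v$ therefore has vanishing $\chi^2$ divergence from $P_0$, and hence vanishing total variation distance. ∎

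## 5 Conclusion

Under Assumption 4, sign flipping retains its robustness to unknown variances and its adaptation to unknown dependence when the number of covariates is a small fixed fraction of the sample size. Neither sparsity nor knowledge of the covariate distribution is needed. The mean model enters the proofs only through $f(\theta)=0$. If it is misspecified and the other conditions hold, the results apply to the coefficient defined by that equation.

The results have several limits. The covariates are random, whereas the original sign-flip tests condition on the design. The constant $c$ is not computed, the tuning depends on $B$, and the exponent in the running time may be large. We have not studied performance at practical sample sizes. For the logit link, $\psi$ is not the likelihood score, so some efficiency is lost even for small $k$. The largest admissible ratio $k/n$, and links outside Assumption 1, are left for future work.

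## Appendix A

*Proof of Lemma 5.* If $|I|>N$, or if $I$ is not contained in the subsample, then $\partial_IW=0$. We therefore consider $1\le r=|I|\le N$.

*Step 1: derivatives of the root in random directions.* Fix $h\in\mathcal U$ and put $\vartheta=\Theta(h)$. Let $e_1,\dots,e_r$ be independent, each distributed as $\varepsilon_1$, $G_1$ or zero. We claim that
$$\|D^r\Theta_1(h)[e_1,\dots,e_r]\|_q\le(C_qN^8)^rk^{(r-1)/2}.\tag{12}$$

Put $L=C_qN$, with $C_q$ large. For $d<N$ and fixed $y,y_1,\dots,y_d\in\mathbb C^k$,
$$\|y'e_b^{(d)}(\vartheta)[y_1,\dots,y_d]\|_q\le L^{d+1}|y|\prod_j|y_j|.\tag{13}$$
For $\varepsilon_1$, the variable is the centred version of $(y'u)\psi^{(d)}(Y,u'\vartheta)\prod_j(u'y_j)$. The bound follows from (1) and Hölder's inequality, with each of the $d+1$ linear forms in $L^{2q(d+1)}$ and $\psi^{(d)}$ in $L^{2q}$. For $G_1$, the same calculation with $\psi^\circ$ bounds the variance, and Gaussianity gives (13).

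Summing over coordinates by Minkowski's inequality shows that $|e_b^{(d)}(\vartheta)[y_1,\dots,y_d]|$ has $L^q$ norm at most $\sqrt kL^{d+1}\prod_j|y_j|$. Lemma 1 and Cauchy's estimates also give $|h^{(1)}(\vartheta)^{-1}|\le L$ and $|h^{(d)}(\vartheta)|\le Cd^d\le L^{d+1}$ for $2\le d\le N$.

Unfolding (4) writes $D^r\Theta(h)[e_1,\dots,e_r]$ as a sum over rooted trees. Each tree has $r$ labelled vertices, one for each $e_b$. Its other vertices are unlabelled and have at least two children each. A vertex with $d$ children applies $e_b^{(d)}(\vartheta)$ or $h^{(d)}(\vartheta)$ to their values, according to whether it is labelled, and then applies $-h^{(1)}(\vartheta)^{-1}$. Such a tree has fewer than $2r$ vertices, so by Cayley's formula there are at most $(2r)^{2r}$ trees.

Consider a tree or subtree with $j$ labelled vertices and value $\mathcal T$. Let $L_{\mathcal T}$ be the product of $L^{d+2}$ over its vertices. Then
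$$\big\|\,|\mathcal T|\,\big\|_q\le L_{\mathcal T}k^{j/2},\qquad\|y'\mathcal T\|_q\le L_{\mathcal T}k^{(j-1)/2}|y|.$$
Both bounds follow by induction, since the child subtrees and the map at the root are independent. For the first, condition on the children. For the second there are two cases.

- If the root is labelled, condition on the children, apply (13), and use the first bound for each child.
- If the root is unlabelled, condition on all children but one. Use the second bound for that child and the first bound for the others.

Since $L_{\mathcal T}\le L^{6r}$ and $r\le N$, summing over trees proves (12).

*Step 2: Gaussian or zero inputs outside $I$.* Differentiating (5) shows that (12) also holds for $D^rQ(h)$ whenever $\|h-f\|<\rho/4$. For fixed $e\in\mathcal B$,
$$D^rQ(f+ze)[e_1,\dots,e_r]=\sum_{p\ge r}z^{p-r}\frac{p!}{(p-r)!}A_p[e^{p-r},e_1,\dots,e_r].$$
Cauchy's formula on $|z|=\rho/(8\|e\|)$, or evaluation at $z=0$ if $e=0$, gives
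$$\Big\|\frac{p!}{(p-r)!}A_p[e^{p-r},e_1,\dots,e_r]\Big\|_q\le(C\|e\|)^{p-r}(C_qN^8)^rk^{(r-1)/2}.\tag{14}$$

To obtain $\partial_IW$, multiply the input of each $i\in I$ by $t_i$ and differentiate (8) once in each $t_i$ at zero. The remaining map $e_\xi$ involves only units outside $I$, so it is independent of the inputs in $I$. Suppose the units outside $I$ have Gaussian or zero inputs. Then (14) and (9) give
$$\|\partial_IW\|_q\le\sqrt{n_0}\Big(\frac2{n_0}\Big)^r(C_qN^8)^rk^{(r-1)/2}\sum_{p=r}^N3^p(C\delta)^{(p-r)/2}\le\lambda^r,\tag{15}$$
where $\lambda=C_qN^8n^{-1/2}$, with a larger $C_q$. The last step uses $k\le n$ and the smallness of $C\delta$. This $C$ depends only on $B$, so the required constant $c$ does not depend on $q$.

*Step 3: arbitrary hybrids.* Let $K_t$ be the maximum of $\|\partial_IW\|_q/\lambda^{|I|}$ over all nonempty $I$ and all hybrids in which at most $t$ units outside $I$ keep their original input. By (15), $K_0\le1$. Take $n$ large enough that $\lambda\le1$.

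Consider a hybrid with exactly $t\ge1$ such units, and let $j$ be one of them. Write $\partial_IW=U+V$, where $U$ is the value with input zero at $j$, and $V=\partial_{I\cup\{j\}}W$. Let $\tilde V$ be $V$ with $G_j$ in place of $\varepsilon_j$. By the definition of $K_{t-1}$,
$$\|U\|_q,\ \|U+\tilde V\|_q\le K_{t-1}\lambda^{|I|},\qquad\|V\|_q,\ \|\tilde V\|_q\le K_{t-1}\lambda^{|I|+1}.$$
Given the other inputs, $V$ and $\tilde V$ have the same first two moments. All these variables are real and $q$ is even, so the binomial theorem gives
$$E(U+V)^q\le E(U+\tilde V)^q+2^{q+1}\lambda^3K_{t-1}^q\lambda^{q|I|}.$$
Hence $K_t^q\le(1+2^{q+1}\lambda^3)K_{t-1}^q$. Since $n\lambda^3\to0$, we obtain $K_n\le2$ for large $n$. ∎
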